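# Steering by the Order of Slices: Sliced Control Can Miss Every Anisotropic Gaussian Target

Claude

*Autonomous unpublished manuscript*

**Abstract.** The iterative sliced controller moves a probability law toward its target along one projection at a time. Every step reduces the error in the projection it observes, so the order of the directions might be expected to affect only the speed of convergence. We ask where that order can take the law, and answer the question for Gaussian marginals. For an isotropic target, relative entropy is nonincreasing under every schedule. For any other target, the schedule can select the terminal covariance, subject only to agreement with the target in one projection. The schedules can be open loop and asymptotically uniform on the sphere, and the same schedules work for almost every initial covariance. With constant gain, we obtain periodic schedules that trap the law away from the target, and a single schedule along which almost every orbit is unbounded. Iterative distribution transfer is also unstable in dimension at least three. Finally, the fastest escape from distance $\delta$ of the target takes order $\delta^{-2}$ steps.

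## I. Introduction

Sliced optimal transport replaces a transport problem in $\mathbb R^n$ by scalar problems along linear projections. Ito and Dong [1] turned it into a feedback law for distribution steering: at each sampling instant a direction is selected, and the ensemble is moved along it toward the projected target. Direction selection is thus an additional input to the closed loop. For linear equations, the analogous method of successive orthogonal projections is nonexpansive in any order. It is natural to ask whether sliced steering has a similar guarantee.

Existing convergence results mostly use random or averaged directions. Iterative distribution transfer (IDT) was analyzed for the standard Gaussian target in [2], [3], and the averaged flow for that target in [4]. Random slice matching was studied in [5]. It converges almost surely between arbitrary nondegenerate Gaussians under Haar bases and Robbins–Monro steps [6]. The averaged controller reaches Gaussian targets under a nondegeneracy assumption [1], and the randomized controller approximates it under a stability assumption [7]. The negative results in [8], [9] concern spurious critical points of the sliced objective. Between nondegenerate Gaussians there are none [1, Lemma 1].

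We show that, even so, the order of the directions can determine the outcome whenever the target is anisotropic. The reason is that the motion dissipates a certain one-form. This form is the differential of an entropy for isotropic targets, and it is nonintegrable for all others. We borrow the link between integrability and accessibility from Carathéodory's thermodynamics [10], and the idea of dragging a state by repeated projections from the quantum Zeno effect [11]. To remove the dependence on the initial covariance, we combine two parabolic germs of different orders, a device familiar from Nakai's work [12]. The holonomy found here changes the law itself, unlike that of [13], which rearranges particles at a fixed law.

Section II fixes notation. Section III derives the covariance recursion and treats isotropic targets (**Proposition 1**). Section IV develops the geometry (**Propositions 2** and **3**), proves the reachability results (**Proposition 4** and **Theorems 1–3**), and determines the escape time (**Theorem 4**). Section V computes the planar case, and Section VI concludes. Proofs are given in the appendices.

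## II. Preliminaries

Let $n\ge2$. Denote by $\mathbb S$ the real symmetric $n\times n$ matrices, by $N=n(n+1)/2$ their dimension, and by $\mathbb P$ the positive definite cone. The uniform probability measure on the unit sphere $\mathcal S^{n-1}$ is $\sigma$, and $\#$ denotes push-forward. A set of directions is *complete* if the matrices $\theta\theta^\top$ span $\mathbb S$, so that the projected variances determine the covariance.

The target is $\mathcal N(m_f,G)$ with $G\in\mathbb P$. It is *anisotropic* if $G$ is not a multiple of $I$. We use coordinates in which $G=\operatorname{diag}(g_1,\dots,g_n)$, with $g_1\ne g_2$ in the anisotropic case. A matrix is *indefinite* if it has eigenvalues of both signs. Set
$$\mathcal I=\{\Sigma\in\mathbb P:\Sigma-G\text{ is indefinite}\},\qquad 
\mathcal I_0=\{\Sigma\in\mathbb P\setminus\{G\}:\operatorname{tr}\Sigma=\operatorname{tr}G\}\subset\mathcal I .$$
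The closure of $\mathcal I$ in $\mathbb P$ is
$$\overline{\mathcal I}=\{\Sigma\in\mathbb P:\theta^\top\Sigma\theta=\theta^\top G\theta\text{ for some }\theta\in\mathcal S^{n-1}\}.$$

The indefinite matrices form a connected open set, since they are the $SO(n)$-conjugates of the convex set of diagonal matrices with $\lambda_1>0>\lambda_n$. Shrinking paths toward $G$ shows that $\mathcal I$ is connected. So is $\mathcal I_0$, a punctured convex set of dimension $N-1\ge2$.

For $\Sigma\in\mathbb P$, the operator $\mathcal L_\Sigma A=A\Sigma+\Sigma A$ is invertible on all $n\times n$ matrices. Up to a constant factor, the Bures–Wasserstein inner product on $\mathbb S$ is
$$\langle U,V\rangle_\Sigma=\operatorname{tr}(U\,\mathcal L_\Sigma^{-1}V).$$
Its norm is $\|\cdot\|_\Sigma$, and we abbreviate $\|\cdot\|=\|\cdot\|_G$.

We use Sussmann's orbit theorem [14]. Given a family of smooth vector fields on a manifold, the points reachable from a given point by concatenating their forward and backward flows form a connected immersed submanifold, called an *orbit*. Every field of the family is tangent to it.

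## III. Iterative Sliced Control with Scheduled Directions

Let $\mathscr T_k$ be the monotone map from the law of $\theta_k^\top x_k$ to the corresponding projection of the target. We consider
$$x_{k+1}=x_k-\gamma_k\big(\theta_k^\top x_k-\mathscr T_k(\theta_k^\top x_k)\big)\theta_k,\qquad 0<\gamma_k\le1 .$$
The *finite-horizon controller* of [1] has $h=T/T_d$, $t_k=kh$ and $\gamma_k=h/(T-t_k)$ for $0\le k<T_d$. Its receding-horizon version has constant gain. An IDT step consists of $n$ steps of gain one along an orthonormal basis.

Monotone maps between scalar Gaussians are affine. Hence $x_0\sim\mathcal N(m_0,\Sigma_0)$ gives $x_k\sim\mathcal N(m_k,\Sigma_k)$, where
$$m_{k+1}-m_f=(I-\gamma_k\theta_k\theta_k^\top)(m_k-m_f),\qquad \Sigma_{k+1}=M^{\gamma_k}_{\theta_k}(\Sigma_k),$$
$$M_\theta^\gamma(\Sigma)=(I+a\theta\theta^\top)\Sigma(I+a\theta\theta^\top),\qquad a=\gamma\Big(\sqrt{\tfrac{\theta^\top G\theta}{\theta^\top\Sigma\theta}}-1\Big).\tag{1}$$

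A step multiplies the errors in the projected mean and standard deviation by $1-\gamma$. Consecutive steps along one direction therefore combine into a single step with
$$1-\gamma=\prod_k(1-\gamma_k).\tag{2}$$
For the finite-horizon controller, holding a direction on $[t_k,t_l]$ gives $1-\gamma=(T-t_l)/(T-t_k)$.

Write $M_\theta=M_\theta^1$, and call a finite composition of such maps a *scan*. A map from a compact set $\mathcal C\subset\mathbb P$ into $\mathbb P$ is *attainable* if it is a uniform limit of scans on $\mathcal C$. Since scans are continuous on $\mathbb P$, compositions and uniform limits of attainable maps are attainable. By (2), repeating directions approximates any scan, uniformly on compact sets, with any constant gain.

The isotropic case follows from the entropy argument of [2], [3], which we recall in Appendix A.

**Proposition 1.** *If $G=gI$, the relative entropy of $\mathcal N(0,\Sigma_k)$ with respect to $\mathcal N(0,G)$ is nonincreasing for all directions and gains. With constant gain, every complete periodic schedule gives $\Sigma_k\to G$.*

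## IV. Steering by the Schedule between Gaussians

From now on, **the target is anisotropic**.

### A. Dissipation analysis

Define a one-form on $\mathbb P$ by
$$\omega_\Sigma(V)=\langle\Sigma-G,V\rangle_\Sigma .$$
The leading term of the increment in (1) satisfies
$$\omega_\Sigma\big(a\mathcal L_\Sigma(\theta\theta^\top)\big)=a\,\theta^\top(\Sigma-G)\theta\le0 .$$
For $G=gI$, we would have $\omega=\frac12\,\mathrm d(\operatorname{tr}\Sigma-g\log\det\Sigma)$, and curves annihilated by $\omega$ would stay in level sets of the entropy. Call a piecewise smooth curve *horizontal* if $\omega(\dot\Sigma)=0$. Anisotropy removes this constraint, as proved in Appendix B.

**Proposition 2.** *Any two points of $\mathcal I$ are joined by a horizontal curve in $\mathcal I$. If $n\ge3$, the same holds for $\mathcal I_0$.*

Horizontal curves can be followed by slicing along directions in which the error nearly vanishes. These directions are the same at all points of a line through $G$, so one schedule can move a whole segment. The next result is proved in Appendix C.

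**Proposition 3.** *Let $U(t)$, $0\le t\le1$, be a piecewise smooth path of indefinite matrices. Let $J\subset\mathbb R$ be a compact set of initial values for which the solution of*
$$\dot s=-s\,\frac{\langle U,\dot U\rangle_{G+sU}}{\langle U,U\rangle_{G+sU}}\tag{3}$$
*exists on $[0,1]$ with $G+sU\in\mathbb P$. Then $G+s(0)U(0)\mapsto G+s(1)U(1)$ is attainable on $G+JU(0)$.*

We call $s(0)\mapsto s(1)$ the *holonomy* of the path. It is defined and analytic near $0$, fixes $0$, and has positive derivative. For a horizontal curve in $\mathcal I$, the choice $U=\Sigma-G$, $s\equiv1$ solves (3). Thus, from any point of $\mathcal I$, scans come arbitrarily close to any other.

### B. Reachability between Gaussian measures

So far the schedule depends on the initial covariance. This dependence can be removed. Throughout, $\pi$ is an arbitrary Borel probability measure on $\mathbb P$ with $\pi(\{G\})=0$.

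**Proposition 4.** *For every $\varepsilon>0$ there is an open set $\mathcal O\subset\mathbb P$ with $\pi(\mathcal O)>1-\varepsilon$ such that every constant map with value in $\overline{\mathcal I}$ is attainable on every compact subset of $\mathcal O$.*

The proof is in Appendix D. It leads to the main result.

**Theorem 1.** *Let $\Sigma_*\in\overline{\mathcal I}$. There are deterministic schedules $(\theta_k^{T_d})_{0\le k<T_d}$, one for each $T_d$, with the following properties as $T_d\to\infty$.*

1. *The empirical distribution of the directions converges weakly to $\sigma$.*
2. *For $\pi$-almost every $\Sigma_0$ and every $m_0$, the finite-horizon controller aimed at $\mathcal N(m_f,G)$ satisfies*
$$m_{T_d}\to m_f,\qquad \Sigma_{T_d}\to\Sigma_* .$$

The set $\overline{\mathcal I}$ cannot be enlarged within $\mathbb P$: the last gain equals one, so $\Sigma_{T_d}\in\overline{\mathcal I}$ under every schedule. Anisotropy is necessary by Proposition 1. Taking $\pi$ equivalent to Lebesgue measure gives schedules that work for almost every initial covariance. Adding atoms includes any prescribed countable subset of $\mathbb P\setminus\{G\}$.

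The phenomenon does not depend on the growth of the gain near the terminal time.

**Theorem 2.** *Fix a constant gain $\gamma\in(0,1]$.*

1. *For every $\Sigma_*\in\mathcal I$ and $\varepsilon\in(0,1)$, there is a complete periodic schedule, of period $K$ say, such that*
$$\|\Sigma_{jK}-\Sigma_*\|<\varepsilon\quad\text{for all }j\ge1$$
*on a set of initial covariances of $\pi$-measure greater than $1-\varepsilon$. This persists under all uniformly small perturbations of the directions.*
2. *There is a single infinite schedule such that, for $\pi$-almost every $\Sigma_0$, every point of $\overline{\mathcal I}$ is a limit point of $(\Sigma_k)$. In particular, these orbits are unbounded.*

An IDT step enforces $\operatorname{tr}\Sigma=\operatorname{tr}G$, which prevents unbounded orbits. For $n\ge3$, it imposes no further restriction on the limit points.

**Theorem 3.** *Let $n\ge3$, and suppose that $\Sigma_0$ is not a multiple of $G$. There is a sequence of orthonormal bases such that every $\Sigma\in\mathbb P$ with $\operatorname{tr}\Sigma=\operatorname{tr}G$ is a limit point of the IDT covariances.*

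The exception is necessary, since IDT sends multiples of $G$ to $G$ in one step. Theorems 1–3 are proved in Appendix E.

### C. Escape time

At $G$, every step linearizes to a nonexpansive map. The instability is therefore a nonlinear effect. Its order is determined in Appendix F.

**Theorem 4.** *There are $\eta_0,c_0>0$, depending only on $G$, such that the following holds for all directions and gains. If $0<\|\Sigma_0-G\|=\delta<\eta\le\eta_0$ and $\|\Sigma_K-G\|\ge\eta$, then*
$$\sum_{k<K}\gamma_k\ge c_0(\delta^{-2}-\eta^{-2}).$$
*Conversely, fix a constant gain and an indefinite $U$ with $\|U\|=1$. There are $\eta\in(0,\eta_0]$ and $C$ such that, for every $\delta\in(0,\eta)$, some schedule takes $G+\delta U$ to distance at least $\eta$ from $G$ within $C\delta^{-2}$ steps.*

## V. The Planar Case

We now compute (3) explicitly. Write $g_1=c+b$ and $g_2=c-b$, with $b\ne0$. The numerical example of [1] corresponds to $c=0.07$ and $b=0.03$. Take
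$$U=\begin{pmatrix}u+\cos\phi&\sin\phi\\ \sin\phi&u-\cos\phi\end{pmatrix},\qquad 0<u<1,\quad0<\phi<\pi_{\mathrm o},$$
where $\pi_{\mathrm o}$ is the angle of a half turn. For $n>2$, extend $U$ by zeros. Equation (3) then involves only this block, so the computation applies in every dimension.

Use the coordinates $p=cu-b\cos\phi$ and $q=u^2-1\in(-1,0)$. Set
$$D=c^2-b^2+2ps+qs^2,\qquad L=p+qs,\qquad Q=D+L^2 .$$
Here $D$ is the determinant of the block of $G+sU$.

On matrices $\left(\begin{smallmatrix}z+x&y\\y&z-x\end{smallmatrix}\right)$ with determinant $R^2$, our metric equals $(\mathrm dx^2+\mathrm dy^2+\mathrm dR^2)/z$, cf. [15]. By rotation invariance it suffices to check this at $\operatorname{diag}(\lambda_1,\lambda_2)$, where both sides give
$$\frac{V_{11}^2}{2\lambda_1}+\frac{V_{22}^2}{2\lambda_2}+\frac{2V_{12}^2}{\lambda_1+\lambda_2}.$$

Equation (3) says that $\dot\Sigma$ is orthogonal to $\partial_s\Sigma=U$. Since $(x,y)=(b+s\cos\phi,s\sin\phi)$ and $R=\sqrt D$, it reads $\dot s+R_s\dot R=0$, or
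$$\dot s=\Lambda\,\big(\dot p+\tfrac s2\dot q\big),\qquad \Lambda=-\frac{sL}{Q}.\tag{4}$$
The bracket of $\partial_p+\Lambda\partial_s$ and $\partial_q+\frac s2\Lambda\partial_s$ is $F\partial_s$, where
$$F=\tfrac12(s\partial_p-2\partial_q)\Lambda+\tfrac12\Lambda^2=\frac{s^2D}{2Q^2}.\tag{5}$$
The last equality uses $(s\partial_p-2\partial_q)D=0$ and $(s\partial_p-2\partial_q)L=-s$.

Consequently, a suitably oriented square of side $\eta$ in the $(p,q)$-plane has holonomy
$$H_\eta(s)=s+\eta^2F(p,q,s)+O(\eta^3),\tag{6}$$
uniformly on a complex disc about $s=0$. For small $s>0$, the covariance error returns to its original direction with a larger magnitude.

## VI. Concluding Remarks

Among Gaussian targets, sliced steering is stable under arbitrary direction schedules exactly in the isotropic case. Otherwise the schedule can select any terminal covariance compatible with the last projection. Neither completeness nor equidistribution of the directions guarantees convergence, which matters for the adaptive and quasi-Monte Carlo rules proposed in [1].

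Our schedules are specially constructed and do not conflict with results for independent random directions. They may also be long. The finite-horizon gains sum to at most $1+\log T_d$, so by Theorem 4 an escape from distance $\delta$ requires $T_d$ exponential in $\delta^{-2}$. We leave open the shortest failing period, a version of Theorem 3 with bases independent of $\Sigma_0$, and the classification of stable non-Gaussian targets.

## Appendix A. Proof of Proposition 1

Up to an additive constant, twice the relative entropy is $V(\Sigma)=\operatorname{tr}\Sigma/g-\log\det\Sigma$. Its sublevel sets are compact in $\mathbb P$.

A step moves $d=\theta^\top\Sigma\theta$ to a value $d'$ between $d$ and $g$. It adds $d'-d$ to the trace and multiplies the determinant by $d'/d$. The function $d/g-\log d$ is strictly convex with minimum at $g$, so $V$ strictly decreases unless $d=g$.

Over a complete period, $V$ therefore strictly decreases unless $\Sigma=G$. LaSalle's principle for the period map gives convergence. ∎

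## Appendix B. Proof of Proposition 2

Write $E=\Sigma-G$. On both $\mathcal I$ and $\mathcal I_0$, the vector $E$ is tangent and $\omega(E)>0$. Hence $\ker\omega$ is a smooth hyperplane field on either manifold. Each orbit of its sections is either open or a hypersurface with tangent space $\ker\omega$. In the second case, $\mathrm d\omega$ vanishes on $\ker\omega$ along the orbit. By connectedness, it suffices to exclude this case.

For constant $A\in\mathbb S$, let $X_A(\Sigma)=\mathcal L_\Sigma A$. Then $\omega(X_A)=\operatorname{tr}(AE)$, the derivative $X_A\,\omega(X_B)$ is symmetric in $A,B$, and $[X_A,X_B]=-[[A,B],\Sigma]$. Therefore
$$\mathrm d\omega(X_A,X_B)=\operatorname{tr}([A,B]\Omega)=\operatorname{tr}(A[B,\Omega]),\qquad \Omega=[\Sigma,\mathcal L_\Sigma^{-1}E].\tag{7}$$
The matrix $\Omega$ is skew-symmetric and satisfies $\mathcal L_\Sigma\Omega=-[\Sigma,G]$. Suppose that $[\Sigma,G]\ne0$, so that $\Omega\ne0$. The kernel of the form (7) contains $I$, and its rank is that of $B\mapsto[B,\Omega]$ on $\mathbb S$.

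If $n=2$, the rank is two. The form then vanishes on the plane $\{A:\operatorname{tr}(AE)=0\}$ only if that plane contains $I$, that is, only if $\operatorname{tr}E=0$.

If $n\ge3$, choose an invariant plane on which $\Omega$ is a nonzero multiple of a quarter turn. Traceless matrices supported on that plane contribute two to the rank. The off-diagonal block contributes at least one more. Indeed, if $x\neq0$ lies in the plane and $y\neq0$ is orthogonal to it, then $[xy^\top+yx^\top,\Omega]\ne0$, because $x$ and $\Omega x$ are independent.

The rank thus exceeds two, whereas an alternating form that vanishes on a hyperplane has rank at most two. The same argument applies on $\mathcal I_0$. Its tangent space corresponds to $\{A:\operatorname{tr}(A\Sigma)=0\}$, a complement of $\mathbb RI$, so the restriction of (7) has the same rank.

A hypersurface orbit must therefore lie in $\{[\Sigma,G]=0\}$ or, for $n=2$, in the union of that set with $\{\operatorname{tr}E=0\}$. By anisotropy, these are proper affine subspaces through $G$ in the affine hull of the manifold. Some open piece of the orbit lies in one of them, which must then be a hyperplane. But $E$ is tangent to any hyperplane through $G$ and $\Sigma$, contradicting $\omega(E)>0$. ∎

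## Appendix C. Proof of Proposition 3

**Lemma 1.** *If $U$ is indefinite, there are directions $\theta_1,\dots,\theta_{N-1}$ with $\theta_j^\top U\theta_j=0$ and $U\theta_j\ne0$ such that the $\theta_j\theta_j^\top$ form a basis of $\{A\in\mathbb S:\operatorname{tr}(AU)=0\}$. Locally, they can be chosen smoothly in $U$.*

*Proof.* Suppose that $P\in\mathbb S$ satisfies $\theta^\top P\theta=0$ whenever $\theta^\top U\theta=0$ and $U\theta\ne0$. Take $x,y$ with $x^\top Ux>0>y^\top Uy$. On their span, the form $U$ is nondegenerate and has two null lines. The form $P$ vanishes on both lines, so it is proportional to $U$ on this span. Hence
$$\frac{x^\top Px}{x^\top Ux}=\frac{y^\top Py}{y^\top Uy}$$
for all such pairs, and $P\in\mathbb RU$. This proves the spanning claim. Smooth dependence follows from the implicit function theorem, since $U\theta_j$ is nonzero and tangent to the sphere. ∎

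**Lemma 2.** *Let $\mathcal K$ be a compact set of pairs $(U,\Sigma)$ with $U$ indefinite and $\Sigma\in\ell_U:=(G+\mathbb RU)\cap\mathbb P$. There are $\eta>0$ and scans $W_U$, depending only on $U$, with the following property. For $(U,\Sigma)\in\mathcal K$, the iterates of $W_U$ converge uniformly on the ball of radius $\eta$ about $\Sigma$ to a map $R_U$ with values in $\ell_U$. Uniformly over $\mathcal K$,*
$$R_U(\Sigma+Z)=\Sigma+\frac{\langle U,Z\rangle_\Sigma}{\langle U,U\rangle_\Sigma}\,U+O(\|Z\|^2).\tag{8}$$

*Proof.* Let $W_U$ be the scan along the directions of Lemma 1. Each of its steps fixes $\ell_U$ pointwise. Put $v_j=\mathcal L_\Sigma(\theta_j\theta_j^\top)$. Differentiating (1) gives
$$DM_{\theta_j}(\Sigma)Z=Z-\frac{\theta_j^\top Z\theta_j}{2\theta_j^\top\Sigma\theta_j}v_j=Z-\frac{\langle Z,v_j\rangle_\Sigma}{\langle v_j,v_j\rangle_\Sigma}v_j .\tag{9}$$
These are orthogonal projections, and the $v_j$ span the orthogonal complement $U^\perp$ for $\langle\cdot,\cdot\rangle_\Sigma$. Their product fixes $U$ and preserves $U^\perp$. It preserves the norm of a vector only if that vector is orthogonal to every $v_j$. Its norm on $U^\perp$ is therefore less than one.

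This bound is uniform over $\mathcal K$. To see this, cover the relevant matrices $U$ by finitely many compact neighborhoods with continuous choices of directions, and assign each $U$ to one of them.

Write $Z_k=W_U^k(\Sigma+Z)-\Sigma=\alpha_kU+Y_k$ with $Y_k\in U^\perp$. Expanding at the fixed point $\Sigma+\alpha_kU$ gives
$$Z_{k+1}=\alpha_kU+DW_U(\Sigma)Y_k+O(\|Z_k\|_\Sigma\|Y_k\|_\Sigma).$$
While $Z_k$ is small, there are thus uniform constants $\varrho<1$ and $C$ with
$$\|Y_{k+1}\|_\Sigma\le\varrho\|Y_k\|_\Sigma,\qquad|\alpha_{k+1}-\alpha_k|\le C\|Z_k\|_\Sigma\|Y_k\|_\Sigma .$$
For small $Z$, induction gives $\|Z_k\|_\Sigma\le2\|Z\|_\Sigma$ for all $k$. It also gives geometric convergence and $\sum_k|\alpha_{k+1}-\alpha_k|=O(\|Z\|^2)$, which is (8). ∎

To prove Proposition 3, apply Lemma 2 to the pairs $(U(t),G+sU(t))$, with $(t,s)$ in a compact neighborhood of the solution graphs. Partition $[0,1]$, including the corners of the path among the nodes.

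On a subinterval $[t,t+\tau]$, apply $R_{U(t+\tau)}$ to $G+sU(t)$. In (8), take $\Sigma=G+sU(t+\tau)$ and $Z=-s\tau\dot U(t)+O(\tau^2)$. The result is $G+s'U(t+\tau)$, where $s'$ is the Euler step for (3) up to a uniform error $O(\tau^2)$.

By the discrete Gronwall inequality, for fine partitions the iterates stay in the chosen neighborhood and converge to the solutions, uniformly over $J$. Each composition is attainable, and hence so is the limit. ∎

## Appendix D. Proof of Proposition 4

We bring most initial covariances near $G$, project them onto a line, fold that line onto a half-line, and contract the resulting interval to a point different from $G$.

**Lemma 3.** *The constant map $G$ is attainable on every compact subset of $\mathbb P$.*

*Proof.* The scan $\Delta=M_{e_n}\circ\dots\circ M_{e_1}$ preserves correlations and maps into the set $\mathbb P_G$ of covariances with the same diagonal as $G$. On $\mathbb P_G$, consider $S_{ij}=\Delta\circ M_{(e_i+e_j)/\sqrt2}$ for $i<j$.

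Let $z=\Sigma_{ij}$ and $\bar g=(g_i+g_j)/2>|z|$. Let $\chi$ be $z^2$ divided by the principal minor on $\{i,j\}$. The step along $(e_i+e_j)/\sqrt2$ changes the variance in that direction from $\bar g+z$ to $\bar g$. It leaves the variance along $(e_i-e_j)/\sqrt2$ at $\bar g-z$. It therefore replaces $z$ by $z/2$ and multiplies the minor by $\bar g/(\bar g+z)>1/2$. Since $\Delta$ preserves $\chi$, the new value satisfies $\chi'\le\chi/2$.

The map $S_{ij}$ is a congruence acting only on coordinates $i,j$. It multiplies the full determinant by the same factor as the minor, namely $(1+\chi)/(1+\chi')$. So either $z=0$ and $\Sigma$ is fixed, or the determinant strictly increases.

The composition $S$ of all the $S_{ij}$ thus strictly increases the determinant on $\mathbb P_G\setminus\{G\}$. Positive superlevel sets of the determinant in $\mathbb P_G$ are compact, so LaSalle's principle gives $S^k\to G$ pointwise. By Dini's theorem, $\det S^k\to\det G$ uniformly on compact sets. Since $G$ is the unique maximizer by Hadamard's inequality, $S^k\circ\Delta\to G$ uniformly on compact sets. ∎

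**Lemma 4.** *Fix gains $\gamma_1,\dots,\gamma_k$. For almost every $(\theta_1,\dots,\theta_k)$, the image of $\pi$ under the corresponding steps has no atom at $G$.*

*Proof.* If $M_\theta^\gamma(\Sigma)=G$, the quadratic form $\Sigma-G$ vanishes on $\theta^\perp$. A nonzero quadratic form vanishes on at most two hyperplanes. The claim follows by Fubini's theorem and induction on $k$. ∎

**Lemma 5.** *There are an indefinite $U_0$ and $s_0>0$ such that, for every compact $J\subset(0,s_0]$, some constant map with value in $\mathcal I$ is attainable on $G+JU_0$.*

*Proof.* Fix a point $(p,q)$ in the chart of Section V, and let $U_0$ be the corresponding matrix. At $s=0$, equation (4) linearizes to $\dot s/s=-p\dot p/(c^2-b^2+p^2)$, whose right side is a total derivative. Every loop in the chart based at $(p,q)$ therefore has holonomy
$$H(s)=s+\kappa(H)s^2+O(s^3).$$
These germs form a group, and $\kappa$ is additive under composition. By (5), (6) and Cauchy's estimates, a small square gives a holonomy $f$ with $\kappa:=\kappa(f)>0$.

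*A holonomy of higher order.* Move a distance $\tau$ in the $p$-direction, with holonomy $\Phi$. Traverse a square of side $\eta$ there, and return. The resulting holonomy is $\widetilde H_\eta=s+\eta^2F^\tau+O(\eta^3)$, where
$$F^\tau(s)=\frac{F(p+\tau,q,\Phi(s))}{\Phi'(s)}=F+\tau F_1+O(\tau^2),\qquad
\frac{F_1}{F}=\frac{F_p}{F}+\Lambda\frac{F_s}{F}-\Lambda_s .$$

We claim that the rational function $s\mapsto F_1/F$ is not constant. The quadratic $Q$ is positive at $0$ and has leading coefficient $q(1+q)<0$. It thus has a simple root $s_1\ne0$. Since $Q_s=2(1+q)L$, we have $L\ne0$ and $D=-L^2\ne0$ at $s_1$.

So $\Lambda$ has a simple pole at $s_1$, with residue $r\ne0$, and $F$ has a double pole there. The term $F_p/F$ has at most a simple pole. The coefficient of $(s-s_1)^{-2}$ in $F_1/F$ is therefore $-2r+r\neq0$, which proves the claim.

Fix a small $\tau\neq0$ such that $F^\tau$ is not proportional to $F$ and still has a positive $s^2$-coefficient. By the intermediate value theorem, for small $\eta$ we can choose $\eta'=O(\eta)$ with $\kappa(\widetilde H_{\eta'})=\kappa(H_\eta)$. Then $(\eta'/\eta)^2$ tends to some $\lambda>0$, and
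$$\varphi:=H_\eta^{-1}\circ\widetilde H_{\eta'}=s+\eta^2(\lambda F^\tau-F)+o(\eta^2).$$
For small $\eta$, the holonomy $\varphi$ is not the identity, and $\varphi(s)=s+O(s^3)$. By analyticity, after inverting $\varphi$ if necessary, we have $0<\varphi(s)<s$ on some interval $(0,s_0]$.

*Contraction.* In the coordinate $y=1/s$, the two maps become increasing maps with
$$\hat\varphi(y)=y+O(y^{-1}),\qquad \hat f(y)=y-\kappa+O(y^{-1}),\qquad \hat f'(y)=1+O(y^{-2}).$$
Decrease $s_0=1/y_0$ so that Proposition 3 applies to both loops on $[0,s_0]$, and so that $\kappa/2\le y-\hat f(y)\le2\kappa$ for $y\ge y_0$.

The sequence $y_k=\hat\varphi^k(y_0)$ increases to infinity, and $y_{k+1}-y_k\to0$. The set $1/J$ lies in $[y_0,y_j]$ for some $j$. The map $\hat\varphi^k$ sends this interval to $[y_k,y_{k+j}]$, whose length tends to zero.

Now apply $\hat f$ until the left endpoint first enters $[y_0,y_0+2\kappa]$. This multiplies the length by at most
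$$\prod_{i\ge0}\big(1+C(y_0+i\kappa/2)^{-2}\big)<\infty ,$$
independently of $k$. Along a subsequence, the resulting intervals shrink to a point $y_*\in[y_0,y_0+2\kappa]$. By Proposition 3, the constant $G+U_0/y_*\in\mathcal I$ is attainable on $G+JU_0$. ∎

**Lemma 6.** *For every indefinite $U$ there is $s_U>0$ with the following property. If $J\subset[-s_U,s_U]\setminus\{0\}$ is compact, every constant in $\overline{\mathcal I}$ is attainable on $G+JU$.*

*Proof.* Use the basis $\theta=(e_1+e_2)/\sqrt2$, $(e_1-e_2)/\sqrt2$ of the first coordinate plane. There the block of $G$ is $\left(\begin{smallmatrix}c&b\\b&c\end{smallmatrix}\right)$. Define
$$U'=\begin{pmatrix}2c&b\\b&0\end{pmatrix},\qquad U''=\begin{pmatrix}0&b\\b&0\end{pmatrix},$$
extended by zeros. Both are indefinite because $b\ne0$. By (1),
$$M_\theta(G+sU')=G+\Big(\frac{1+s}{\sqrt{1+2s}}-1\Big)U'' ,$$
and the coefficient of $U''$ is positive for small $s\ne0$.

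Apply Proposition 3 along a path from $U$ to $U'$, then apply $M_\theta$, and then apply Proposition 3 along a path from $U''$ to $U_0$. For small $s_U$, this sends $G+JU$ to a compact subset of $G+(0,s_0]U_0$. Lemma 5 sends that set to one point of $\mathcal I$. Propositions 2 and 3 move this point to any point of $\mathcal I$, and limits give $\overline{\mathcal I}$. ∎

We now prove Proposition 4, assuming $\varepsilon<1$. Choose $\nu>2N/\varepsilon$ indefinite matrices $U_1,\dots,U_\nu$, any $N$ of which are linearly independent. This is possible because the indefinite matrices form an open set. By compactness of the unit sphere of $\mathbb S$, there is $\beta>0$ such that every $Z\ne0$ satisfies $|\langle U_j,Z\rangle_G|>\beta\|Z\|$ for all but at most $N-1$ indices $j$. Define the open sets
$$\mathcal O_j=\{G+Z:\ \|Z\|<\eta,\ |\langle U_j,Z\rangle_G|>\beta\|Z\|\}.$$
For small $\eta$, formula (8) at $\Sigma=G$ shows that $R_{U_j}$ maps $\mathcal O_j$ into $\{G+sU_j:0<|s|\le s_{U_j}\}$. By Lemma 6, every constant in $\overline{\mathcal I}$ is attainable on compact subsets of $\mathcal O_j$.

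Take a compact $\mathcal C$ with $\pi(\mathcal C)>1-\varepsilon/2$. Lemma 3 gives a scan $W$ that maps $\mathcal C$ into the open ball of radius $\eta$ about $G$. By Lemma 4, a small perturbation of its directions also ensures that $W\ne G$ holds $\pi$-almost everywhere. Then
$$\sum_{j=1}^{\nu}\pi(W^{-1}\mathcal O_j)\ge(\nu-N)\,\pi(\mathcal C)>\nu(1-\varepsilon).$$
One of the sets $\mathcal O=W^{-1}\mathcal O_j$ has the required properties. ∎

## Appendix E. Proofs of Theorems 1–3

*Proof of Theorem 1.* Let $(\vartheta_i)$ be an equidistributed sequence on the sphere. For each $j$, we first construct a piecewise constant schedule on $[0,T]$. In accordance with (2), holding a direction on $[t,t']$ is one step with $1-\gamma=(T-t')/(T-t)$.

Hold each of $\vartheta_1,\dots,\vartheta_j$ for time $T/(j+1)$. Then hold each of $e_1,\dots,e_n$ until the remaining time has been divided by $j+1$. These last $n$ steps divide the mean error by $j+1$, and no step increases it.

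Let $P_j$ be the covariance map constructed so far. All its gains are less than one, so $P_j^{-1}(G)=\{G\}$. Apply Proposition 4 to $P_j\#\pi$ and use inner regularity. This gives a compact $\mathcal C_j$ with $\pi(\mathcal C_j)>1-2^{-j}$ and a scan $W_j$ such that
$$\sup_{\Sigma\in\mathcal C_j}\|W_j(P_j(\Sigma))-\Sigma_*\|<1/j .$$
Append the directions of $W_j$, holding the last one until $T$. Hold the others long enough that their gains are close to one and the strict inequality persists.

Now round the finitely many switching times to the sampling grid. By (2) and continuity, there is $K_j$ such that the following hold for all $T_d\ge K_j$:

- The terminal covariance is within $1/j$ of $\Sigma_*$ for all $\Sigma_0\in\mathcal C_j$.
- The terminal mean error is at most $2/j$ times the initial one.
- The empirical law of the directions differs from $j^{-1}\sum_{i\le j}\delta_{\vartheta_i}$ by at most $2/j$ on every Borel set.

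Take $K_j$ strictly increasing, and use the $j$th schedule for $K_j\le T_d<K_{j+1}$. By the Borel–Cantelli lemma, $\pi$-almost every $\Sigma_0$ lies in all but finitely many $\mathcal C_j$. Both assertions follow. ∎

*Proof of Theorem 2.* For part 1, let $\pi'=(\pi+\delta_{\Sigma_*})/2$. Completeness is an open condition. By Lemma 4, there is therefore a complete block $P$ of steps of gain $\gamma$ such that $P\#\pi'$ has no atom at $G$.

Apply Proposition 4 to $P\#\pi'$ with $\varepsilon/2$. The open set $P^{-1}\mathcal O$ contains $\Sigma_*$ and has $\pi$-measure greater than $1-\varepsilon$. Choose a compact $\mathcal C\subset P^{-1}\mathcal O$ with $\pi(\mathcal C)>1-\varepsilon$ that contains an open ball $\mathcal B$ about $\Sigma_*$ of radius at most $\varepsilon$.

By Proposition 4 and (2), $P$ extends to a finite block of steps of gain $\gamma$ that maps $\mathcal C$ into $\mathcal B\subset\mathcal C$. By compactness, every sufficiently small perturbation of this block does the same. Repeating the block proves part 1.

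For part 2, choose a sequence $\Sigma^{(j)}\in\mathcal I$ that accumulates at every point of $\overline{\mathcal I}$. At stage $j$, apply Proposition 4 and (2) to the current image of $\pi$. This gives a block that maps a compact set of mass greater than $1-2^{-j}$ into the open ball of radius $1/j$ about $\Sigma^{(j)}$. By Lemma 4, we may perturb the block so that the new image of $\pi$ again has no atom at $G$. Concatenate the blocks and apply the Borel–Cantelli lemma. ∎

*Proof of Theorem 3.* An IDT step has the form $\Sigma\mapsto A\Sigma A$, where $A\in\mathbb P$ is diagonal in the chosen basis. The equation $A\Sigma_0A=G$ has a unique solution in $\mathbb P$, and by hypothesis it is not scalar. A first basis that does not diagonalize this solution therefore sends $\Sigma_0$ into $\mathcal I_0$.

Let $U\ne0$ be traceless. Any unit vector $\theta$ with $\theta^\top U\theta=0$ extends to an orthonormal basis of such vectors. Indeed, the compression of $U$ to $\theta^\perp$ is again traceless, so it has a null direction, and we continue by induction.

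Extend each direction of Lemma 1 in this way, and let $W_U$ be the composition of the corresponding IDT steps. The proof of Lemma 2 still applies: the added steps fix $\ell_U$, and their vectors $v$ lie in $U^\perp$. The constants remain uniform, because the possible extensions range over a compact set. Hence Proposition 3 holds for traceless paths with scans made of IDT steps.

By Proposition 2, IDT can therefore move any point of $\mathcal I_0$ arbitrarily close to any other. A sufficiently close endpoint again lies in $\mathcal I_0$. Visit a dense sequence in $\mathcal I_0$ with errors tending to zero. ∎

## Appendix F. Proof of Theorem 4

*Lower bound.* Put $E=\Sigma-G$, $e=\theta^\top E\theta$, $g=\theta^\top G\theta$ and $v=\mathcal L_G(\theta\theta^\top)$. For $\|E\|\le\eta_0$ with $\eta_0$ small, (1) gives the new error
$$E'=E-\frac{\gamma e}{2g}\,v+O(\gamma|e|\,\|E\|),$$
uniformly in $\theta$ and $\gamma$. Since $\langle E,v\rangle_G=e$ and $\|v\|^2=2g$, the quantity $V=\|E\|^2$ satisfies
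$$V'\le V-\frac{\gamma e^2}{2g}+C\gamma|e|V\le V+C'\gamma V^2 .$$
An escaping orbit never meets the fixed point $G$, so $1/V'\ge1/V-C'\gamma$. Summing up to the first time at which $\|E\|\ge\eta$ proves the bound.

*Upper bound.* Join $U$ to $U_0$ through indefinite matrices, traverse the loop defining $f$ in Lemma 5, and return. The resulting loop $U(t)$ has holonomy conjugate to $f$ by an increasing analytic germ. It thus has the form $H(s)=s+\kappa's^2+O(s^3)$ with $\kappa'>0$. We show that each small increment of this loop can be made with $N-1$ steps.

The rescaled step
$$Z\mapsto\frac{M_\theta^\gamma(G+sZ)-G}{s}$$
is smooth in $(s,Z,\theta)$, including at $s=0$. Fix $t$, put $\Sigma=G+sU(t)$, and take the directions $\theta_j$ of Lemma 1 for $U(t)$. Replace $\theta_j$ by the normalization of $\theta_j+\alpha_jU(t)\theta_j$. Let $Z(\alpha)$ be the image of $U(t)$ under the $N-1$ corresponding rescaled steps. Then $Z(0)=U(t)$.

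By (1), varying $\alpha_j$ produces at step $j$ a nonzero multiple of $v_j=\mathcal L_\Sigma(\theta_j\theta_j^\top)$. The derivative of a later step $i$ is (9) with the subtracted term multiplied by $\gamma$, so it adds only a multiple of $v_i$. The vectors $\partial_{\alpha_j}Z(0)$ are thus triangular in the $v_j$. They form a basis of the orthogonal complement of $U(t)$ for $\langle\cdot,\cdot\rangle_\Sigma$.

It follows that $(\alpha,\lambda)\mapsto Z(\alpha)/\lambda$ is locally invertible at $(0,1)$. By compactness, this holds uniformly in $t$ and in small $s\ge0$. We can therefore solve
$$Z(\alpha)=\lambda\,U(t+\tau),\qquad \alpha=O(\tau),\quad\lambda=1+O(\tau).$$
Taking the inner product with $U(t)$ gives, on each smooth piece of the loop,
$$\log\lambda=-\tau\,\frac{\langle U(t),\dot U(t)\rangle_\Sigma}{\langle U(t),U(t)\rangle_\Sigma}+O(\tau^2).$$

These $N-1$ steps send $G+sU(t)$ exactly to $G+\lambda sU(t+\tau)$. They form a consistent one-step scheme for (3) in the variable $\log s$, in which the equation is uniformly Lipschitz for small $s$. With mesh $O(1/K)$, one circuit therefore takes $O(K)$ steps and sends $s$ to $H(s)(1+O(1/K))$.

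Choose $K=\lceil C_1/s\rceil$ with $C_1$ large. For $s\le\eta$ with $\eta$ small, a circuit then increases $s$ by at least $\kappa's^2/2$ and costs $O(1/s)$ steps. Crossing an interval $[r,2r]$ takes $O(1/r)$ circuits, hence $O(r^{-2})$ steps. Summing over $r=2^i\delta<\eta$ gives $O(\delta^{-2})$. ∎
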